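\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title[Pointwise convergence of SDP relaxations]{Pointwise convergence and complexity of semidefinite programming relaxations for polynomial mathematical programs with equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The joint+marginal semidefinite programming (SDP) relaxations replace the optimal value function $J$ of an equilibrium constraint by polynomials $J_k\le J$, which are known to converge in $L_1$. We prove a localization principle: away from the singularities of $J$, the $L_1$ errors of accurate solutions are summable in $k$. Hence the whole sequence converges almost everywhere, with no continuity assumption or constraint qualification. Convergence everywhere fails, even when a linear function is minimized over a ball. Finally, the relaxation order needed to solve a problem in $N$ variables with tolerance $\epsilon$ is $\epsilon^{-\Theta(N)}$ in the worst case, even when $J$ is smooth near the solution and every SDP is solved exactly.
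\end{abstract}

\maketitle

\section{Introduction}

Mathematical programs with equilibrium constraints (MPECs) include bilevel programs, semi-infinite programs and optimization over the solutions of a variational inequality; see \cite{FP,LPR}. We consider the polynomial problem
\begin{equation}\tag{MPEC}
f_*:=\inf\{f(x,y):\ (x,y)\in A\cap B,\ \ \varphi(x,y,v)\ge0\ \ \forall v\in B(x)\},
\end{equation}
where $A,B\subset\R^n\times\R^m$ are basic closed semi-algebraic sets and $B(x):=\{v:(x,v)\in B\}$. Write $z:=(x,y)$ and $N:=n+m$. The equilibrium constraint says that $J(z):=\min_{v\in B(x)}\varphi(z,v)$ is nonnegative.

Lasserre's joint+marginal method \cite{L10} maximizes $\int_\Omega p$ over the polynomials $p$ for which $p\le J$ has a sum of squares certificate of degree $2k$. Here $\Omega\supset B$ is a simple compact set. The solutions $J_k$ have been used for semi-infinite programs \cite{L12}, sets defined with quantifiers \cite{L15} and bilevel programs \cite{JLLP}. Jiao, Lee and Pham \cite{JLP} treat (MPEC) by solving
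\begin{equation}\tag{P$^k_\epsilon$}
\min\{f(z):\ z\in A_\epsilon\cap B_\epsilon,\ \ J_k(z)\ge-\epsilon\},
\end{equation}
where $A_\epsilon,B_\epsilon\subset\Omega$ arise from relaxing each defining inequality by $\epsilon$. They show that
\[
k(\epsilon):=\min\{k:\ \mathrm{val}(\mathrm P^k_\epsilon)\le f_*+\epsilon\}
\]
is finite.

These methods use the values of $J_k$ at points, but the underlying theorem gives only $J_k\to J$ in $L_1$. It yields convergence almost everywhere for a subsequence and for the running maximum $\max_{i\le k}J_i$. This is why \cite{JLLP,L12} make assumptions on interiors and why \cite{JLP} enlarges $A$ and $B$. The proof of \cite[Lemma 3.5]{JLP} asserts in passing that the whole sequence converges almost everywhere, although it needs only a subsequence. Three questions arise. Does the whole sequence converge? Is the enlargement necessary? How large is $k(\epsilon)$?

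Later work has given rates for the optimal values of such relaxations \cite{KH,STL}, ways to reduce their Gibbs oscillations in volume computation \cite{TLH}, and sharp degree bounds for certificates \cite{Bl,HS,ZG}. No bound on optimal values can by itself settle the first question. Indeed, if $J$ jumps across a hyperplane, as in \cite[Example 3.1]{JLP}, then its $L_1$ distance from the polynomials of degree $2k$ is of order $1/k$, which is not summable.

We prove the following statements, which to our knowledge are new.
\begin{itemize}
\item[(i)] If the SDPs are solved with tolerance $O(k^{-2})$, then on every compact set $U$ near which $J$ is smooth,
\[
\sum_{k\ge K}\int_U(J-J_k)=O(K^{-1}\log^6K).
\]
Thus $J_k\to J$ outside a set of Hausdorff dimension at most $N-1$. The running maximum converges almost everywhere at the rate $k^{-2}$, up to logarithms, and this exponent is optimal. With the tolerance $1/k$ of \cite{JLP}, convergence to $J$ can fail at every point (Theorems \ref{T1} and \ref{T2}).
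\item[(ii)] Exact solutions can be unbounded below at an interior point where $J$ is analytic, even if $J$ is continuous on $\Omega$. Without the enlargement of $A$ and $B$, every subproblem can be infeasible (Theorem \ref{T3}).
\item[(iii)] If $J$ is smooth near a minimizer, the tolerance in (i) gives $k(\epsilon)\le\epsilon^{-(N+1)/2-o(1)}$. There are such problems for which exact solutions give $k(\epsilon)\ge c\,\epsilon^{-(N/12-4)}$ (Theorems \ref{T4} and \ref{T5}). The matrices at that order have size $\epsilon^{-\Theta(N^2)}$.
\end{itemize}

The idea behind (i) is that slightly increasing the order suffices to remove a fixed fraction of the error of $J_k$ on $U$. That error is therefore bounded by a difference of nearby optimal values, and these differences telescope. The divergence in (ii) is a nonlinear analogue of Pinsky's phenomenon in Fourier analysis \cite{Pi}.

Section \ref{S2} collects the tools, Section \ref{S3} contains the results and their proofs, and Section \ref{S4} concludes.

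\section{Preliminaries}\label{S2}

The letters $c,C$ denote positive constants that may depend on the problem, but not on $k$, $K$ or $\epsilon$. The norm of a polynomial is the Euclidean norm of its coefficients. Given $h_1,\dots,h_s\in\R[X]$, put $h_0:=1$, $Z:=\{h_1\ge0,\dots,h_s\ge0\}$ and
\[
Q_k:=\Big\{\sum_{j=0}^s\sigma_jh_j:\ \sigma_j\text{ sums of squares},\ \deg(\sigma_jh_j)\le2k\Big\},\qquad Q:=\bigcup_kQ_k.
\]
We call $k$ the \emph{order}. An equation is entered as two inequalities. The module $Q$ is \emph{Archimedean} if $R^2-\|X\|^2\in Q$ for some $R$.

\begin{definition}
A polynomial $F$ is \emph{dominated} by $G$ if $G^2-F^2\in Q$.
\end{definition}

Domination passes to products, and the orders add, because
\[
G_1^2G_2^2-F_1^2F_2^2=G_2^2(G_1^2-F_1^2)+F_1^2(G_2^2-F_2^2).
\]
It implies $G^2\pm FG=\frac12(G\pm F)^2+\frac12(G^2-F^2)\in Q$. If $Q$ is Archimedean, every polynomial is dominated by a constant.

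By the Markov--Luk\'acs theorem \cite{Sz}, a univariate polynomial of degree $d$ that is nonnegative on $[0,1]$ lies in the module generated by $t$ and $1-t$, at order $O(d)$. The same holds for $[-1,1]$ and $1-t^2$.

\begin{proposition}[see \cite{BCR}, and \cite{Wo} for (iv)]\label{SA}
\leavevmode
\begin{itemize}
\item[(i)] If $F\ge0$ on $Z$, there are $M\ge1$ and sums of squares $\sigma_I,\tau_I$ with $\sum_I(F\sigma_I-\tau_I)h_I=F^{2M}$. Here $I\subset\{1,\dots,s\}$ and $h_I:=\prod_{j\in I}h_j$.
\item[(ii)] A closed semi-algebraic set is a finite union of basic closed ones.
\item[(iii)] A semi-algebraic function on $\R^N$ is analytic outside a proper algebraic subset. The boundaries of its sublevel sets lie in algebraic hypersurfaces of bounded degree.
\item[(iv)] Inside a fixed ball, the $r$-neighborhood of an algebraic hypersurface of bounded degree has volume at most $Cr$.
\end{itemize}
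\end{proposition}

\begin{lemma}[Newman \cite{Ne}]\label{New}
For $0<\eta<1/2$ there are polynomials $a,b$ of degree $O(\log^2(1/\eta))$ such that, on $[0,1]$,
\[
|a(t)^2-tb(t)^2|\le\eta\, b(t)^2,\qquad 1\le b(t)\le\exp(C\log^3(1/\eta)).
\]
\end{lemma}

\begin{proof}
Let $P(u):=\prod_{i=0}^{\nu-1}(1+e^{i/\sqrt\nu}u)$ with $\nu\ge5$. Define $2a(u^2):=u(P(u)-P(-u))$ and $2b(u^2):=P(u)+P(-u)$. Newman's theorem states that $|a/b-\sqrt t|\le3e^{-\sqrt\nu}$ on $[0,1]$. Clearly $1\le b\le P(1)\le\exp(C\nu^{3/2})$ there. Take $\nu$ of order $\log^2(1/\eta)$.
\end{proof}

\begin{proposition}[see \cite{Sz,Nev}]\label{Jac}
Let $p_k$ be the orthonormal polynomials for a constant multiple of $(1-t)^\alpha t^\beta dt$ on $[0,1]$, where $\alpha,\beta\ge0$. Put $\mathcal K_k(u,t):=\sum_{i\le k}p_i(u)p_i(t)$.
\begin{itemize}
\item[(i)] $(u-t)\mathcal K_k(u,t)=c_k\big(p_{k+1}(u)p_k(t)-p_k(u)p_{k+1}(t)\big)$, where $c_k\to1/4$.
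\item[(ii)] For $0<\vartheta<\pi$ there is $c_\vartheta>0$ such that
\[
p_k(\cos^2\tfrac\vartheta2)=c_\vartheta\cos\big((k+\tfrac{\alpha+\beta+1}2)\vartheta-\tfrac{(2\alpha+1)\pi}4\big)+O(1/k).
\]
\item[(iii)] The numbers $k^{-\alpha-1/2}p_k(1)$ and $(-1)^kk^{-\beta-1/2}p_k(0)$ have positive limits. The zeros $t_i$ of $p_k$ satisfy $\sum_i\big(t_i^{-1}+(1-t_i)^{-1}\big)=O(k^2)$.
\item[(iv)] On $[0,1/2]$ one has $t(|p_k'|+|p_{k-1}'|)\le Ck(|p_k|+|p_{k-1}|)$ and $\mathcal K_k(t,t)\ge ck(t+k^{-2})^{-\beta-1/2}$.
\end{itemize}
\end{proposition}

By (iii), $p_k$ changes by a factor of at most $2$ within distance $ck^{-2}$ of either endpoint. We will also use
\begin{equation}\label{two}
p_k(t)^2+p_{k-1}(t)^2\ge c\,(t+k^{-2})^{1/2-\beta},\qquad0\le t\le1/2.
\end{equation}
For $t\le ck^{-2}$ this follows from (iii). For larger $t$ it follows from (iv) and the identity $\mathcal K_{k-1}(t,t)=c_{k-1}(p_k'p_{k-1}-p_{k-1}'p_k)$.

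\section{The main results}\label{S3}

Let $\Omega\subset\R^N$ be a compact convex semi-algebraic set with nonempty interior, and let $\mu$ be the uniform probability measure on it. We assume that (MPEC) is feasible, and we keep the assumptions of \cite{JLP} in the following form.
\begin{enumerate}
\item[(H1)] \emph{$B\subset\Omega$, and $B(x)\ne\emptyset$ whenever $(x,y)\in\Omega$.}
\item[(H2)] \emph{The set $Z:=\{(z,v):z\in\Omega,\ v\in B(x)\}$ is described by polynomials $h_1,\dots,h_s$ that generate an Archimedean module $Q$.}
\end{enumerate}
In \cite{JLP} and in all our examples, the $h_j$ are the polynomials defining $B$, evaluated at $(x,v)$, together with box constraints on $y$. The function $J$ is bounded, semi-algebraic and lower semicontinuous \cite[Lemma 3.1]{JLP}.

The relaxation of order $k$ is the semidefinite program
\begin{equation}\tag{D$_k$}
\sup\Big\{\int p\,d\mu:\ p\in\R[z],\ \ \varphi-p\in Q_k\Big\}.
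\end{equation}
We consider only those $k$ for which it is feasible and $2k\ge\deg\varphi,\deg h_j$. Its gap
\[
\delta_k:=\int J\,d\mu-\mathrm{val}(\mathrm D_k)
\]
is nonnegative and nonincreasing. Throughout, $J_k$ is a \emph{$\theta_k$-solution} of (D$_k$), with $0\le\theta_k\le1$. This means that $J_k$ is feasible and that $e_k:=J-J_k$, which is nonnegative on $\Omega$, satisfies $\int e_k\,d\mu\le\delta_k+\theta_k$. Finally, put
\[
\rho_k:=k^{-1}\log^3k.
\]

\subsection{Construction of feasible polynomials}

The three lemmas here are auxiliary. Degree bounds like the first one are the subject of \cite{Bl,HS,ZG}, and we claim no novelty for its rate. We give a short proof of the uniform version that we need. Its Chebyshev step goes back to Stengle \cite{St}.

\begin{lemma}\label{L1}
For each $d$ there is $C$ with the following property. If $\deg F\le d$, $F\ge0$ on $Z$ and $k\ge C$, then $F+C\|F\|\rho_k^2\in Q_k$.
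\end{lemma}

\begin{proof}
First fix $F$. After scaling, $1-F^2\in Q$ and $1-h_j\in Q$. Let $\epsilon>0$ be small and $L:=\log(1/\epsilon)$. Write $G\succeq H$ if $G-H$ lies in $Q$ at order $O(L^2)$. Take the identity of Proposition \ref{SA}(i), and take $a,b$ from Lemma \ref{New} with $\eta=c\epsilon^{2M}$. Put
\[
D:=\prod_{j=1}^sb(h_j),\qquad A_I:=\prod_{j\in I}a(h_j)\prod_{j\notin I}b(h_j).
\]
The difference $A_I^2-h_ID^2$ telescopes into $|I|$ products $\prod_jV_j(h_j)$. In each of them one factor is $a^2-tb^2$ and the others are among $a^2,tb^2,b^2$. By the Markov--Luk\'acs theorem, the first is dominated by $\eta b^2$ and the others by $2b^2$. Hence, for every fixed polynomial $G$,
\[
C\eta D^4\succeq\pm D^2G\,(A_I^2-h_ID^2).
\]
Apply this with $G=F\sigma_I-\tau_I$ and sum over $I$. If the constant in $\eta$ is small enough, the sum of squares $\sigma:=D^2\sum_I\sigma_IA_I^2$ satisfies
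\[
F\sigma\succeq D^4(F^{2M}-\epsilon^{2M}/2).
\]
Also $D^4\succeq1$, and $F^{2M}\succeq\epsilon^{2M}-2M\epsilon^{2M-1}(F+\epsilon)$ by convexity of $t^{2M}$. So the sum of squares $\Sigma:=2\epsilon^{-2M}(\sigma+2M\epsilon^{2M-1}D^4)$ satisfies $(F+\epsilon)\Sigma\succeq1$. Dominating each factor by a constant gives $\Lambda\succeq\Sigma$ for a number $\Lambda=\exp(CL^3)$.

A rescaled Chebyshev polynomial $S$ of degree $O(\epsilon^{-1/2}L^3)$ satisfies $S^2\le\epsilon/(2\Lambda)$ on $[-\epsilon,1]$ and $S^2\ge1$ on $[-1,-2\epsilon]$. With $S$ evaluated at $F$,
\begin{align*}
F+3\epsilon={}&\big[F+2\epsilon+S^2\big]+\Sigma\,\big[\epsilon/\Lambda-(F+\epsilon)S^2\big]\\
&+S^2\big((F+\epsilon)\Sigma-1\big)+(\epsilon/\Lambda)(\Lambda-\Sigma).
\end{align*}
Both square brackets are polynomials in $F$ that are nonnegative on $[-1,1]$. Thus $F+3\epsilon\in Q$ at order $O(\epsilon^{-1/2}L^3)$, which gives $F+C\rho_k^2\in Q_k$ for large $k$.

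For uniformity, let $F_w$ be the polynomial of degree at most $d$ with coefficient vector $w$. The set of $w$ with $\|w\|\le1$ and $F_w\ge0$ on $Z$ is closed and semi-algebraic. It is therefore a finite union of basic closed sets. For each of these, adjoin its defining polynomials and $1-\|w\|^2$ to the $h_j$. Apply the first part to the single polynomial $(w,X)\mapsto F_w(X)$, and then specialize $w$.
\end{proof}

Fix $R$ with $R^2-\|(z,v)\|^2\in Q$. Put $\mathbf I:=[-R,R]^N$ and $\mathbf I':=[-R-1,R+1]^N$.

\begin{lemma}\label{L2}
If $W\in\R[z]$ has degree at most $d\ge1$ and $|W|\le\eta$ on $\mathbf I$, then $Cd^N\eta+W\varphi\in Q_{d+C}$.
\end{lemma}

\begin{proof}
Expand $W$ in the products of Chebyshev polynomials $T_\alpha(z/R)$. There are $O(d^N)$ coefficients, each at most $2^N\eta$ in absolute value. Since $1-T_i(t)^2$ is $1-t^2$ times a square, each $T_\alpha(z/R)\varphi$ is dominated by a fixed constant at order $d+C$.
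\end{proof}

The next lemma averages certificates against a square kernel, in the spirit of \cite{FF}.

\begin{lemma}\label{L3}
For large $k$ the following statements hold.
\begin{itemize}
\item[(i)] If $\tilde J\in C^2(\R^N)$ and $\tilde J\le J$ on $\Omega$, then some feasible polynomial $p$ of {\rm(D$_k$)} satisfies $p\ge\tilde J-C\rho_k^2$ on $\Omega$.
\item[(ii)] $\delta_k\le C\rho_k$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to construct feasible polynomials of order $2k$. Write $\rho=\rho_k$, and call a quantity \emph{negligible} if it decays faster than every power of $1/k$. Let
\[
\gamma(z):=(2\pi\rho^2)^{-N/2}e^{-\|z\|^2/(2\rho^2)}.
\]
The function $e^{-t/(4\rho^2)}$ is bounded, uniformly in $\rho$, on the Bernstein ellipse with parameter $1+\rho$ around a fixed interval $[0,C]$. Its Chebyshev truncation of degree $\lfloor k/4\rfloor$ therefore has negligible error. Substituting $t=\|z\|^2$, squaring and scaling, we obtain a square $\Gamma$ of degree at most $k$ such that $\Gamma-\gamma$ is negligible on $\mathbf I-\mathbf I'$.

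Let $P_a$, $a\in\mathbf I'$, be a measurable family of quadratic polynomials with $P_a\le J$ on $\Omega$ and $\|P_a\|\le Ck^2$. By Lemma \ref{L1},
\[
\varphi-P_a+\omega_a\in Q_k,\qquad\omega_a:=C\rho^2(1+\|P_a\|).
\]
Multiply by $\Gamma(z-a)$ and integrate over $a$. The result lies in $Q_{2k}$, because this is a finite-dimensional convex cone. The polynomial $W(z):=1-\int_{\mathbf I'}\Gamma(z-a)\,da$ is negligible on $\mathbf I$, so $k^{-2}+W\varphi\in Q_{2k}$ by Lemma \ref{L2}. Adding the two, we get a feasible polynomial $p$ of order $2k$ with
\begin{equation}\label{avg}
p(z)\ge\int_{\mathbf I'}\gamma(z-a)\big(P_a(z)-\omega_a\big)\,da-2k^{-2},\qquad z\in\Omega.
\end{equation}

(i) Take $P_a(z):=\tilde J(a)+\langle\nabla\tilde J(a),z-a\rangle-C\|z-a\|^2$ with $C$ large. Then $0\le\tilde J(z)-P_a(z)\le2C\|z-a\|^2$, and \eqref{avg} gives the claim.

(ii) Extend $J$ by zero outside $\Omega$, and let $O_r(a):=\sup_{\|z-a\|\le r}|J(z)-J(a)|$. For all $t$ in an interval of length $O_r(a)$, the point $a$ is within distance $r$ of the boundary of $\{J\le t\}$. Proposition \ref{SA}(iii),(iv) and Fubini's theorem give $\int_{\mathbf I'}O_r\le Cr$. Put
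\[
\lambda(a):=\rho^{-2}\sum_{i\ge0}4^{1-i}O_{2^i\rho}(a).
\]
Then $\lambda\le C\rho^{-2}$, $\int_{\mathbf I'}\lambda\le C/\rho$ and $|J(z)-J(a)|\le\lambda(a)(\rho^2+\|z-a\|^2)$. Take $P_a(z):=J(a)-\lambda(a)(\rho^2+\|z-a\|^2)$. Integrating \eqref{avg} over $\Omega$ gives
\[
\int(J-p)\,d\mu\le C\rho^2\int_{\mathbf I'}(1+\lambda)\le C\rho.\qedhere
\]
\end{proof}

\subsection{Localization and convergence of the whole sequence}

\begin{definition}
A point of $\Omega$ is \emph{regular} if $J$ agrees with a function in $C^2(\R^N)$ on a neighborhood of that point in $\Omega$.
\end{definition}

By Proposition \ref{SA}(iii), all points of $\Omega$ outside a proper algebraic subset are regular. We now prove the localization principle.

\begin{theorem}\label{T1}
Assume {\rm(H1)} and {\rm(H2)}, and let $U$ be a compact set of regular points. There is $C$ such that, for all $K\ge2$,
\[
\sum_{k\ge K}\int_U(J-J_k)\,d\mu\le C\Big(\frac{\log^6K}{K}+\sum_{k\ge K}\theta_k\Big).
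\]
\end{theorem}

\begin{proof}
By compactness we may assume that $U=\{z\in\Omega:\|z-z_0\|\le r\}$ and that $J$ agrees with a $C^2$ function within distance $3r$ of $z_0$. Join that function to the constant $\inf J$ by a smooth cutoff. This gives $\tilde J\in C^2(\R^N)$ with $\tilde J\le J$ on $\Omega$, and with equality on $\Omega$ within distance $2r$ of $z_0$. It suffices to bound the sum over $K\le k<2K$ for large $K$, and then to add dyadic blocks.

We first build an approximate partition of unity by two squares. Take a Bernstein polynomial of a step function, evaluated at $\|z-z_0\|^2$. By Hoeffding's inequality this gives $S\in\R[z]$ of degree $O(\log K)$ such that, on $\mathbf I$,
\[
0\le S\le\tfrac12,\qquad S\ge\tfrac14\ \text{ if }\|z-z_0\|\le r,\qquad S\le K^{-3}\ \text{ if }\|z-z_0\|\ge2r.
\]
Truncate the power series of $\sqrt{1-S^2}$ after $O(\log K)$ terms. We obtain $T\in\R[z]$ such that $W:=1-S^2-T^2$ satisfies $|W|\le K^{-3}$ on $\mathbf I$. Let $\ell=O(\log^2K)$ bound the degrees of $S$ and $T$. By Lemma \ref{L2}, $K^{-2}+W\varphi\in Q_K$.

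Now let $K\le k<2K$, and let $p$ be given by Lemma \ref{L3}(i). The polynomial
\[
P:=T^2J_k+S^2p-K^{-2}
\]
is feasible for (D$_{k+\ell}$), because
\[
\varphi-P=T^2(\varphi-J_k)+S^2(\varphi-p)+(K^{-2}+W\varphi).
\]
On $\Omega$ we have
\[
J-P=(1-S^2-W)e_k+S^2(J-p)+K^{-2}+WJ.
\]
Within distance $2r$ of $z_0$ we have $J-p\le C\rho_K^2$. Elsewhere $J-p$ is bounded and $S\le K^{-3}$. So $S^2(J-p)\le C\rho_K^2$ on all of $\Omega$. Since $\int e_k\,d\mu\le\delta_k+\theta_k$ is bounded, integration gives
\[
\delta_{k+\ell}\le\int(J-P)\,d\mu\le\delta_k+\theta_k-\int S^2e_k\,d\mu+C\rho_K^2.
\]
Consequently
\[
\frac1{16}\int_Ue_k\,d\mu\le(\delta_k-\delta_{k+\ell})+\theta_k+C\rho_K^2.
\]
Sum over $K\le k<2K$. The differences telescope to at most $\ell\delta_K$, which is $O(K^{-1}\log^5K)$ by Lemma \ref{L3}(ii). The last terms contribute $CK\rho_K^2=CK^{-1}\log^6K$.
\end{proof}

\begin{theorem}\label{T2}
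Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] If $\sum_k\theta_k<\infty$, then $\sum_k(J-J_k)<\infty$ almost everywhere. In particular, $J_k\to J$ almost everywhere.
\item[(ii)] If $\theta_k=O(k^{-2})$, then $J_k\to J$ outside a set of Hausdorff dimension at most $N-1$. Moreover, for almost every $z$,
\[
J(z)-\max_{i\le k}J_i(z)=O(k^{-2}\log^8k).
\]
\item[(iii)] Every problem has a sequence of $\frac1k$-solutions that converges to $J$ at no point of $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Exhaust the regular points by compact sets, and use Theorem \ref{T1} with monotone convergence.

(ii) Theorem \ref{T1} gives $\sum_j2^jj^{-8}\sum_{k\ge2^j}\int_Ue_k\,d\mu<\infty$. Hence $\sum_{k\ge2^j}e_k(z)=O(j^82^{-j})$ almost everywhere. The smallest term with $2^j\le k<2^{j+1}$ is then $O(j^84^{-j})$, which proves the rate.

For the dimension bound, let $U\subset\Omega$ be a cube on which the Taylor series of $J$ converges geometrically. Let $U'$ be the concentric cube of half the size. Countably many such $U'$ cover $\Omega$ outside a proper algebraic subset. On $U$, the function $e_k$ differs by $O(e^{-ck})$ from a polynomial $E_k$ of degree at most $2k$.

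Cut $U'$ into $k^N$ equal cubes $V$. The fundamental theorem of calculus in each variable, followed by the $L_1$ Bernstein inequality \cite{DL}, gives
\[
\sum_V\sup_V|E_k|\le C\sum_{\alpha\in\{0,1\}^N}k^{N-|\alpha|}\int_{U'}|\partial^\alpha E_k|\le Ck^N\int_U|E_k|.
\]
Fix $\eta>0$. For large $k$, the set $\{e_k>\eta\}$ therefore meets at most $n_k:=C_\eta k^N(\int_Ue_k+e^{-ck})$ of the cubes $V$. By Theorem \ref{T1}, $\sum_kn_kk^{-\sigma}<\infty$ for every $\sigma>N-1$. Thus $U'\cap\{\limsup_ke_k>\eta\}$ has zero $\sigma$-dimensional Hausdorff measure.

(iii) Let $j\in\{k,k+1\}$ be odd and put $F_k(t):=(T_j(t)/(jt))^2$. This is a square of degree at most $2k$. It satisfies $\int_{-1}^1F_k=O(1/k)$, and $F_k\ge4/\pi^2$ for $|t|\le1/j$. Choose $b_k\in[-R,R]$ so that the intervals $|z_1-b_k|\le2R/j$ cover $[-R,R]$ infinitely often. Subtract $cF_k((z_1-b_k)/(2R))$ from a $\frac1{2k}$-solution. For small $c$, the result is a $\frac1k$-solution, and $\limsup_ke_k\ge4c/\pi^2$ everywhere.
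\end{proof}

\begin{remark}
The powers of $K$ and $k$ in Theorems \ref{T1} and \ref{T2}(ii) are optimal. Take $\varphi=1-v^2$ and describe $B(x)$ by $(1-v^2)^3\ge0$. Freezing $z$ in the certificate and applying Stengle's lower bound \cite{St} gives $e_k(z)\ge ck^{-2}$ for every $z$.
\end{remark}

\subsection{Divergence at regular points}

The exceptional set in Theorem \ref{T2} can contain regular points. Part (i) below uses the classical link between one-sided approximation and Gaussian quadrature \cite{BD}.

\begin{theorem}\label{T3}
Let $m=1$ and $n\ge2$.
\begin{itemize}
\item[(i)] Let $\Omega=\{\|x\|\le1\}\times[-1,1]$, $B=\{1-\|x\|^2-v^2\ge0\}$ and $\varphi=v-y$, so that $J=-\sqrt{1-\|x\|^2}-y$. For odd $k$, Problem {\rm(D$_k$)} has a unique optimal solution, and
\[
J-J_k\ge ck^{n-5}\quad\text{whenever }\|x\|\le c/k.
\]
In particular, for every $q>1$ the sequence is unbounded in $L_q$ once $n>5q/(q-1)$.
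\item[(ii)] Let $\Omega=[-1,1]^{n+1}$, $\varphi=y-v$ and
\[
B=\{x_i^2(1-x_i^2)\ge0,\ \ x_iv=0\ \ (1\le i\le n),\ \ v^2=v\}.
\]
For every $k\ge2$, Problem {\rm(D$_k$)} has a unique optimal solution. At the regular point $z^*=(1,\dots,1,0)\in B$ we have $J(z^*)=0$ and $J_k(z^*)\le-ck^{n-2}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Under $\mu$, the variable $t=\|x\|^2$ has density proportional to $t^{n/2-1}$. Write $k=2j-1$, and let $p_j$ be the corresponding orthonormal polynomial. For $u\ge0$ define
\[
E(u):=\frac1\pi\int_0^\infty\frac{\sqrt\tau}{u+\tau}\,\frac{p_j(1-u)^2}{p_j(1+\tau)^2}\,d\tau\ \ge0.
\]
Add to this the formula $\sqrt u=\frac1\pi\int_0^\infty\frac{u}{u+\tau}\frac{d\tau}{\sqrt\tau}$. The poles at $u=-\tau$ cancel, so $H(u):=\sqrt u+E(u)$ is a polynomial of degree at most $k$. We claim that $P:=-H(1-\|x\|^2)-y$ is the unique optimal solution.

The polynomial $v+H(v^2)$ is nonnegative on $\R$. Write it as $\sum_i(a_i(v^2)+vb_i(v^2))^2$. Separating even and odd parts gives $H(u)=\sum_i(a_i^2+ub_i^2)$ and $2\sum_ia_ib_i=1$. With $u=1-\|x\|^2$ we get
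\[
\varphi-P=\sum_i\big(a_i(u)+vb_i(u)\big)^2+(u-v^2)\sum_ib_i(u)^2\in Q_k.
\]

Let $\nu$ be the mixture, with the Gaussian quadrature weights, of the uniform measures on the cylinders $\{\|x\|^2=t_i\}\times[-1,1]$, where $p_j(t_i)=0$. It has the same moments as $\mu$ up to degree $2k$, and $P=J$ on its support. Every feasible $p$ thus satisfies
\[
\int p\,d\mu=\int p\,d\nu\le\int J\,d\nu=\int P\,d\mu.
\]
In case of equality, $p$ and $P$ both touch $J$ from below on each cylinder. Then $p-P$ is divisible by $p_j(\|x\|^2)^2$, which has degree $2k+2$. Hence $p=P$.

For $0\le t,\tau\le ck^{-2}$, Proposition \ref{Jac}(iii) gives $p_j(t)^2/p_j(1+\tau)^2\ge ck^{n-2}$. Integrating over these $\tau$ yields $J-P=E(1-t)\ge ck^{n-5}$. It follows that $\int|J-P|^q\,d\mu\ge ck^{q(n-5)-n}$.

(ii) Assumption (H2) holds because $1-x_i^2=(1-x_i^2)^2+x_i^2(1-x_i^2)$ and $1-v^2=(1-v)^2+2(v-v^2)$. We have $J=y-1$ if $x=0$, and $J=y$ otherwise. Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $k$ for the uniform probability measure on $[-1,1]^n$. Put $S(x):=\mathcal K(0,x)/\mathcal K(0,0)$. Then $y-S^2$ is feasible, since $S(0)=1$ and
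\[
S^2-v=(S-v)^2+2v(S-1)+(v-v^2).
\]

Conversely, let $p$ be feasible. Fix $y$ and set $v=0$ in its certificate. This gives $y-p=\sigma_0+\sum_i\sigma_ix_i^2(1-x_i^2)$, with $\sigma_0(0)\ge1$ because $p\le J$. By the Cauchy--Schwarz inequality, the mean of $y-p$ over $x$ is at least $1/\mathcal K(0,0)$, with equality only if $y-p=S^2$. So $J_k=y-S^2$.

The Legendre polynomials $P_i$ satisfy $(2i+1)P_i(0)^2\le C$, whence $\mathcal K(0,0)\le Ck^n$. They also satisfy
\[
\sum_i(2i+1)P_i(0)P_i(1)r^i=(1-r^2)(1+r^2)^{-3/2}.
\]
Hence $\mathcal K(0,\mathbf 1)$ is the coefficient of $r^k$ in $(1+r)(1-r^2)^{n-1}(1+r^2)^{-3n/2}$. Up to sign, this is the coefficient of $u^{\lfloor k/2\rfloor}$ in $(1+u)^{n-1}(1-u)^{-3n/2}$, which is at least $ck^{3n/2-1}$. Therefore $S(\mathbf 1)^2\ge ck^{n-2}$.
\end{proof}

\begin{remark}
Take $A=\{z^*\}$ in (ii). Then (MPEC) is feasible, but for small $\epsilon$ the set $A\cap B\cap\{J_k\ge-\epsilon\}$ is empty for every $k$. So the enlargement introduced in \cite{JLP} cannot be omitted.
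\end{remark}

\subsection{The order required by the $\epsilon$-approximation}

\begin{theorem}\label{T4}
Assume {\rm(H1)}, {\rm(H2)} and $\theta_k\le1/k$. Then $k(\epsilon)$ grows at most like a power of $1/\epsilon$. If $z^*$ is a minimizer of {\rm(MPEC)}, the following bounds hold.
\begin{itemize}
\item[(i)] If $J(z)\ge-C\|z-z^*\|$ on $\Omega$, then $k(\epsilon)=O(\epsilon^{-(N+1)}\log^3(1/\epsilon))$.
\item[(ii)] If $z^*$ is regular and $\theta_k=O(k^{-2})$, then $k(\epsilon)=O(\epsilon^{-(N+1)/2}\log^3(1/\epsilon))$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $G_\epsilon:=\{z\in A_\epsilon\cap B_\epsilon:J(z)\ge-\epsilon/2,\ f(z)\le f_*+\epsilon\}$. If $k<k(\epsilon)$, then $e_k>\epsilon/2$ on $G_\epsilon$. Lemma \ref{L3}(ii) therefore gives $\epsilon\mu(G_\epsilon)\le C\rho_k$.

By lower semicontinuity of $J$, the set $G_\epsilon$ has interior points. Its inradius is a positive semi-algebraic function of $\epsilon$, and so is at least a power of $\epsilon$. This proves the first claim.

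In cases (i) and (ii), $G_\epsilon$ contains all points of $\Omega$ within distance $c\epsilon$ of $z^*$. By convexity these have measure at least $c\epsilon^N$, which proves (i). In case (ii), apply Theorem \ref{T1} with $K=\lfloor k(\epsilon)/2\rfloor$. It gives $cK\epsilon^{N+1}\le K^{-1}\log^6K$.
\end{proof}

\begin{remark}\label{tight}
Suppose that $J_k$ has the largest integral among \emph{all} polynomials of degree at most $2k$ below $J$. Then, for large $k$, it touches $J$ in every closed ball $\{\|z-a\|\le r\}\subset\Omega$ with $r=2\sqrt N\rho_k$. Otherwise we could add to it a small multiple of $(r^2-\|z-a\|^2)\Gamma(z-a)$, which has positive integral. In that case the bound in (i) improves to $O(\epsilon^{-1}\log^3(1/\epsilon))$ in every dimension.
\end{remark}

One might therefore expect exact solutions of (D$_k$) to give an exponent independent of $N$. The last theorem shows that they need not.

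\begin{theorem}\label{T5}
For every integer $d\ge2$ there is a problem with $N=12d+36$ that satisfies {\rm(H1)} and {\rm(H2)}, has a regular minimizer, and has the following property. For one sequence of exact optimal solutions $J_k$ and all small $\epsilon$, Problem {\rm(P$^k_\epsilon$)} is infeasible whenever $k<c\,\epsilon^{-(d-1/4)}$.
\end{theorem}

\begin{proof}
We force the error to contain two squares that are large near a vertex of $\Omega$ and have no common zero there. One simplex achieves this for one residue class of $k$ modulo $6$, so we use six simplices.

\emph{Step 1: the problem.} Let $\vartheta_1=\pi/6$, $\vartheta_2=\pi/3$ and $a_i=\cos^2(\vartheta_i/2)$. Put
\[
g_1(t):=(1-t)(t-a_2)^2,\qquad g_2(t):=(1-t)(t-a_1)^2.
\]
For $b=0,\dots,5$, block $b$ has variables $x^b\in\R^{n_b}$, where $n_b=2d+2b$, and $y_b,v_b\in\R$. Let $t_b$ be the sum of the coordinates of $x^b$. The set $B$ is defined by
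\[
x^b\ge0,\quad g_1(t_b)\ge0,\quad g_2(t_b)\ge0,\quad v_b^2=v_b,\quad(t_b-a_1)(t_b-a_2)v_b=0.
\]
Let $\Omega$ be the product of the six simplices $\{x^b\ge0,\ t_b\le1\}$ with $[-1,1]^6$. Take
\[
\varphi=\sum_b(y_b-v_b),\qquad A=\Big\{-\sum_bt_b\ge0\Big\},\qquad f=0.
\]

For large $C$, the cubic $C-t-g_1(t)$ is nonnegative on $[0,\infty)$, so it has the form $\sigma+t\sigma'$ with sums of squares $\sigma,\sigma'$. Thus $C-t_b\in Q$, and (H2) follows. The only feasible point is $z=0$. It is regular, because $J=\sum_by_b$ near it.

The estimates below hold for $k\ge k_0$, where $k_0\ge4$ depends only on $d$. We add the redundant constraint $v_0^{2k_0}\ge0$ to $B$. This leaves $Q_k$ unchanged and makes the hierarchy start at $k_0$.

\emph{Step 2: reduction to one variable.} Fix a block and drop its index. The variable $t$ has distribution $d\nu=n_bt^{n_b-1}dt$. Let $\mathcal C_k$ be the module of order $k$ in $\R[t]$ generated by $t,g_1,g_2$. Consider
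\begin{equation}\label{uni}
\min\Big\{\int E\,d\nu:\ E\in\mathcal C_k,\ \ E(a_1)\ge1,\ \ E(a_2)\ge1\Big\}.
\end{equation}
The minimum is attained, since the objective bounds the Gram matrices. As $E=2$ satisfies both inequalities strictly, there are $\lambda_1,\lambda_2\ge0$ whose sum is the optimal value and such that
\begin{equation}\label{dual}
\int E\,d\nu\ge\lambda_1E(a_1)+\lambda_2E(a_2)\qquad\text{for all }E\in\mathcal C_k.
\end{equation}
We claim that, if $E_b$ solves \eqref{uni} in block $b$, then
\[
J_k:=\sum_b\big(y_b-E_b(t_b)\big)
\]
is optimal for (D$_k$).

To see feasibility, write $E=\sum gS^2$ with $g\in\{1,t,g_1,g_2\}$. Let $\ell_S$ be the affine interpolant of $S$ at $a_1,a_2$, and let $\ell$ be affine with $\ell(a_i)^2=E(a_i)-1$. Then
\begin{align*}
E-v={}&\sum g\,(S-v\ell_S)^2+(v\ell)^2+(v-v^2)\Big(\sum g\ell_S^2+\ell^2\Big)\\
&+v\Big[\sum g\,(2S\ell_S-\ell_S^2)-1-\ell^2\Big].
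\end{align*}
The square bracket has degree at most $k+2$ and vanishes at $a_1$ and $a_2$. Hence $E-v\in Q_k$.

To see optimality, define a functional $\mathcal L_b$ on polynomials $F(x^b,v_b)$ by averaging
\[
\int F(t\xi,0)\,d\nu(t)+\sum_{i=1}^2\lambda_i\big(F(a_i\xi,1)-F(a_i\xi,0)\big)
\]
uniformly over $\xi$ in the facet $t=1$. By \eqref{dual}, it is nonnegative on the block's module of order $k$. It agrees with the uniform measure on $\R[x^b]$, and $\mathcal L_b(v_b)=\lambda_1+\lambda_2$. Let $\mathcal L$ be the tensor product of the $\mathcal L_b$ with the uniform measure in $y$. Tensor products of positive semidefinite forms are positive semidefinite, so $\mathcal L\ge0$ on $Q_k$. Every feasible $p$ thus satisfies
\[
\int p\,d\mu=\mathcal L(p)\le\mathcal L(\varphi)=\int J_k\,d\mu.
\]

\emph{Step 3: solving \eqref{uni} in one block.} Given $k$, choose the block for which $6$ divides $k+n_b/2$. Let $p_j$ be orthonormal for $\nu$ and write $\mathcal K=\mathcal K_k$. By Proposition \ref{Jac}(ii), the numbers $|p_k(a_i)|$ are bounded above and bounded away from zero, $\mathcal K(a_i,a_i)\asymp k$, and
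\[
\frac{p_{k+1}(a_i)}{p_k(a_i)}\to\cos\vartheta_i+\sin\vartheta_i=r:=\frac{1+\sqrt3}2>1\qquad(i=1,2).
\]
The two limits coincide, so $\mathcal K(a_1,a_2)\to0$.

Let $\mathcal K^-$ and $\mathcal K^+$ be the reproducing kernels of degree $k-1$ for $t\,d\nu$ and $(1-t)\,d\nu$. Then
\begin{align*}
u\,\mathcal K^-(u,t)&=\mathcal K(u,t)-p_k(u)\mathcal K(0,t)/p_k(0),\\
(1-u)\,\mathcal K^+(u,t)&=\mathcal K(u,t)-p_k(u)\mathcal K(1,t)/p_k(1).
\end{align*}
Indeed, the right sides vanish at $u=0$ and $u=1$ respectively, and reproduce the polynomials of degree less than $k$ under $d\nu(u)$. Define $2\times2$ matrices by
\begin{gather*}
G_{ij}:=\mathcal K(a_i,a_j),\qquad G^-_{ij}:=\sqrt{a_ia_j}\,\mathcal K^-(a_i,a_j),\\
G^+_{ij}:=\sqrt{(1-a_i)(1-a_j)}\,\mathcal K^+(a_i,a_j).
\end{gather*}
Evaluating $\mathcal K(0,a_j)$ and $\mathcal K(1,a_j)$ by Proposition \ref{Jac}(i),(iii), we find
\[
G^-=G-\zeta\zeta^{\mathsf T}+o(1),\qquad G^+=G+\chi\chi^{\mathsf T}+o(1),
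\]
where
\[
\zeta_i=p_k(a_i)\sqrt{\frac{r+1}{4a_i}},\qquad\chi_i=p_k(a_i)\sqrt{\frac{r-1}{4(1-a_i)}}.
\]

Define $S_1,S_2$ by
\begin{equation}\label{Si}
G^+\begin{pmatrix}S_1(t)\\S_2(t)\end{pmatrix}=\begin{pmatrix}\sqrt{1-a_1}\,\mathcal K^+(a_1,t)\\\sqrt{1-a_2}\,\mathcal K^+(a_2,t)\end{pmatrix}.
\end{equation}
Then $S_i$ minimizes $\int(1-t)S^2d\nu$ subject to $\deg S<k$ and $\sqrt{1-a_j}\,S(a_j)=\delta_{ij}$. The minimum is $\lambda_i:=[(G^+)^{-1}]_{ii}$. Thus
\[
E:=(1-t)(S_1^2+S_2^2)
\]
is feasible for \eqref{uni} with value $\lambda_1+\lambda_2$. Moreover, \eqref{dual} holds with these $\lambda_i$ for all terms $g_1S^2$ and $g_2S^2$.

For the terms $S^2$ and $tS^2$, condition \eqref{dual} says that $\mathrm{diag}(1/\lambda_i)-G$ and $\mathrm{diag}(1/\lambda_i)-G^-$ are positive semidefinite. Now
\[
1/\lambda_i=G^+_{ii}-O(1/k)=G_{ii}+\chi_i^2+o(1).
\]
So these two matrices equal $\mathrm{diag}(\chi_i^2)+o(1)$ and $\mathrm{diag}(\chi_i^2)+\zeta\zeta^{\mathsf T}+o(1)$. Both are positive definite for large $k$. Hence $E$ solves \eqref{uni}, and we use it in this block.

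\emph{Step 4: the lower bound.} Let $q_j$ be orthonormal for $(1-t)\,d\nu$. By Proposition \ref{Jac}(i), the two functions $(t-a_i)\mathcal K^+(a_i,t)$ are linear combinations of $q_k(t)$ and $q_{k-1}(t)$. The coefficient matrix is bounded. Its determinant is comparable in absolute value to $|G^+_{12}|=|\chi_1\chi_2|+o(1)$, which is bounded away from zero.

Since $\|G^+\|=O(k)$, relations \eqref{Si} and \eqref{two} give, for $0\le t\le1/2$,
\[
E(t)\ge ck^{-2}\big(q_k(t)^2+q_{k-1}(t)^2\big)\ge ck^{-2}(t+k^{-2})^{3/2-2d}.
\]
On $A_\epsilon\cap B_\epsilon$ we have $0\le t_b\le\epsilon$ and $|y_b|\le C\epsilon$. All the $E_b$ are nonnegative there. So, if (P$^k_\epsilon$) is feasible, then
\[
k^{-2}(\epsilon+k^{-2})^{3/2-2d}\le C\epsilon.
\]
If $k^{-2}\ge\epsilon$, the left side is at least $ck^{4d-5}\ge c$, which is impossible for small $\epsilon$. Otherwise the inequality gives $k^2\ge c\,\epsilon^{1/2-2d}$, as claimed.
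\end{proof}

\section{Conclusions}\label{S4}

Accurately computed joint+marginal polynomials converge almost everywhere along the whole sequence, for every polynomial equilibrium constraint satisfying (H1) and (H2). They need not converge everywhere, so the feasible set must in general be enlarged. Even then, the required order can be a power of $1/\epsilon$ whose exponent is linear in the dimension. By Remark \ref{tight}, this last effect comes from the gap between nonnegativity and its certificates.

We have not determined the best constant in that exponent, which lies between $1/12$ and $1/2$ for regular minimizers. The value function in Theorem \ref{T5} is discontinuous away from the solution, and we do not know whether a continuous one can be as hard.

\end{document}
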